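# Phase Retrieval with Mirror Descent: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give short proofs of the main guarantees of Godeme, Fadili, Buet, Zerrad, Lequime and Amra for real phase retrieval by mirror descent. Their deterministic theorem is proved in full, without abstract convergence theorems or invariant manifolds. For $m\gtrsim n\log n$ Gaussian measurements, a single matrix inequality yields coercivity, the strict saddle property, local contraction and the accuracy of spectral initialization. This proves their guarantee for spectral initialization at full strength. Their guarantee for almost all initializers is false as printed: with the prescribed constant step-size, the iterates diverge from an open set unless $m\gtrsim n^2$. We prove it as printed for $m\gtrsim n^2$. For $m\gtrsim n\log n$, we obtain the same conclusion after shortening finitely many steps by an explicit rule.

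## 1 Introduction

### 1.1 Problem statement and motivations

Real phase retrieval asks for a vector $\bar x\in\mathbb R^n$, up to sign, given the intensities $y[r]=|a_r^*\bar x|^2$, $r=1,\dots,m$. Godeme et al. [8] apply mirror descent with the objective and kernel

$$f(x)=\frac1{4m}\sum_{r=1}^m\big(|a_r^*x|^2-y[r]\big)^2,\qquad \psi(x)=\frac14\|x\|^4+\frac12\|x\|^2 .$$

Their main convergence result, [8, Theorem 2.11], is deterministic. Its Gaussian counterpart, [8, Theorem 3.2], asserts recovery of $\pm\bar x$ at a dimension-free linear rate, from almost every initializer and from the spectral initializer. Our aim is to prove these two theorems directly. We do not treat the separate theorem of [8] on coded diffraction patterns.

### 1.2 Prior work

**Convergence of the iterates.** The proof in [8] adapts the abstract Kurdyka–Łojasiewicz theorems of [2, 3]. An older argument of Absil, Mahony and Andrews [1] is shorter, but requires a strong descent inequality.

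**Saddle avoidance.** Following [13], the authors of [8] invoke the centre-stable manifold theorem. Muşat and Boumal [17] use the same theorem for step-sizes that are eventually constant.

**Gaussian landscape.** The absence of spurious second-order critical points is imported in [8] from Sun, Qu and Wright [18], who need $m\gtrsim n\log^3n$. This was lowered to $n\log n$ in [4]. The shortest proof we know is McRae's [16]. It combines an algebraic argument with two probabilistic inputs: a lower isometry bound going back to [18], and concentration of the spectral matrix. A criterion based on two-sided tensor concentration appears in [7].

**Spectral initialization.** Wirtinger flow [5] was analysed with steps of order $1/n$. By a leave-one-out argument, Ma, Wang, Chi and Chen [15] allow steps of order $1/\log n$ when $m\gtrsim n\log n$, and constant steps when $m\gtrsim n\log^2n$.

### 1.3 Contributions and relation to prior work

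Three simplifications carry the proofs.

- The kernel $\psi$ satisfies a global inequality, (A.2), which gives strong descent with the constant $1/5$ for every accepted step. One computation in the style of [1] then replaces both [2] and [3].
- A one-line estimate on two orbits, (A.4), replaces the centre-stable manifold theorem. It is the classical cone condition behind that theorem [9], but no manifold has to be constructed. A related two-orbit comparison is used in [10].
- One application of Gaussian isoperimetry, Lemma B.1, replaces the separate lower isometry, injectivity, spectral and Hessian estimates. Its lower half is known [18], and splitting a vector into a flat part and a small part is a standard device. We have not found its upper half, or this joint proof, in the literature.

The identity behind Lemma B.2 is the rank-one case of McRae's argument [16]. The leave-one-out method is that of [15], and the use of eventually constant steps follows [17]. Beyond textbook analysis and probability, we quote only Łojasiewicz's inequality and Gaussian concentration.

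One assertion cannot be proved at its printed strength. Lemmas B.2 and B.3 of [8] claim two-sided concentration of $\nabla^2f(x)$ for all $x$ at once when $m\gtrsim n\log n$. Their proof covers only a fixed $x$, and the claim fails in the direction $a_1$ when $m\ll n^2$, a known obstruction [16, §1.1]. We show that Theorem 3.2(i) of [8] is itself false in this range, and we repair it. Theorem 3.2(ii) was derived from the same lemmas, but it is true, and we prove it.

### 1.4 Paper organization

Section 2 states the deterministic theorem. Section 3 states and proves the Gaussian theorem. Appendix A contains the deterministic proofs, and Appendix B the four lemmas used in Section 3.

## 2 Deterministic Phase Retrieval

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $B(x,r)$ for a closed ball. The matrix $A$ has rows $a_r^*$, and $\overline{\mathcal X}=\{\pm\bar x\}$. On $\mathbb R^m$, products are entrywise, $|u|_p=(\frac1m\sum_r|u[r]|^p)^{1/p}$ and $|u|_\infty=\max_r|u[r]|$. A *strict saddle* is a critical point of $f$ at which $\nabla^2f$ has a negative eigenvalue.

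### 2.1 Bregman toolbox

Let $D_g(x,u)=g(x)-g(u)-\langle\nabla g(u),x-u\rangle$. By Taylor's formula, $D_g(x,u)\le D_h(x,u)$ whenever $\nabla^2g\preceq\nabla^2h$ on the segment $[x,u]$. We have

$$\nabla\psi(x)=(1+\|x\|^2)x,\qquad \nabla^2\psi(x)=I+S(x),\qquad S(x):=\|x\|^2I+2xx^\top .$$

Thus $\nabla\psi$ is a diffeomorphism of $\mathbb R^n$, and

$$d(x,u):=\|\nabla\psi(x)-\nabla\psi(u)\|\ge\|x-u\|$$

is a metric. Expanding the definition gives

$$D_\psi(x,u)=\tfrac14\big(\|x\|^2-\|u\|^2\big)^2+\tfrac12(1+\|u\|^2)\|x-u\|^2. \tag{2.1}$$

### 2.2 Mirror descent with backtracking

Fix $\kappa\in(0,1)$ and $L>0$ such that $\nabla^2f\preceq L\nabla^2\psi$ everywhere. Any $L\ge\frac3m\sum_r\|a_r\|^4$ will do, since $\langle v,\nabla^2f(x)v\rangle\le\frac3m\sum_r|a_r^*x|^2|a_r^*v|^2$. The mirror step is

$$F_\gamma=(\nabla\psi)^{-1}\circ(\nabla\psi-\gamma\nabla f).$$

A *run* is a sequence $x_{k+1}=F_{\gamma_k}(x_k)$, with $\gamma_k=(1-\kappa)/L_k$ and $0<L_k\le L$, that passes the test

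$$D_f(x_{k+1},x_k)\le L_kD_\psi(x_{k+1},x_k). \tag{2.2}$$

This covers Algorithm 1 of [8], with or without backtracking. The choice $L_k=L$ always passes. At a critical point the step has no effect, and we then take $L_k=L$ by convention.

### 2.3 Deterministic recovery guarantees

**Theorem 2.1** ([8, Theorem 2.11]). *Let $(x_k)$ be a run.*

*(i) The sequence $(f(x_k))$ is non-increasing.*

*(ii) If the run is bounded, it has finite length and converges to a critical point.*

*(iii) Let $x^\star$ be a global minimizer of $f$.*

- *(a) For every $r>0$ there is $\delta\in(0,r)$ such that every run starting in $B(x^\star,\delta)$ stays in $B(x^\star,r)$ and converges to a global minimizer.*
- *(b) Suppose that $D_f(x,u)\ge\sigma D_\psi(x,u)$ and $D_\psi(x,u)\le\frac\Theta2\|x-u\|^2$ for all $x,u\in B(x^\star,\rho)$, where $\sigma,\rho>0$. If $x_0\in B(x^\star,\rho/\sqrt\Theta)$, then*
$$\|x_k-x^\star\|^2\le\rho^2\prod_{i=0}^{k-1}\frac{1-\sigma\gamma_i}{1+\sigma\gamma_i/\Theta}\longrightarrow0 .$$

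*(iv) Restrict the $L_k$ to a given finite set. For almost every $x_0$, no run with eventually constant $L_k$ converges to a strict saddle. In particular, this holds when $L_k\equiv L$.*

The proof is in Section A.1.

**Remark 2.2.** In (iii)(a), the radius $\delta$ is supplied by the theorem, as in [2, Theorem 2.12], on which the claim in [8] is based. No further condition on $f(x_0)$ is needed.

Without the test (2.2), the iterates can escape to infinity.

**Proposition 2.3.** *If the $a_r$ are real and $\gamma\|a_1\|^4>2m$, then $\|F_\gamma^k(x_0)\|\to\infty$ for all $x_0$ in a non-empty open set.*

The proof is in Section A.2.

## 3 Random Phase Retrieval via Mirror Descent

### 3.1 Framework

Let $n\ge2$, fix $\bar x\ne0$, and let the $a_r$ be independent $\mathcal N(0,I_n)$ vectors. Put

$$Y(x)=\frac1m\sum_r\langle a_r,x\rangle^2a_ra_r^\top,\qquad \bar Y=Y(\bar x),\qquad \bar S=S(\bar x),\qquad s=\|\bar x\|^2 .$$

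Then $\mathbb EY(x)=S(x)$, and

$$\nabla f(x)=(Y(x)-\bar Y)x,\qquad\nabla^2f(x)=3Y(x)-\bar Y. \tag{3.1}$$

The *spectral initializer* is a top eigenvector $x_0$ of $\bar Y$, scaled so that $\|x_0\|^2=n\|A\bar x\|^2/\|A\|_F^2$.

We keep the parameters of [8]. Fix $\lambda,\kappa\in(0,1)$ and $0<\varrho<\lambda\min(s,1)/(2\max(s/3,1))$, and set

$$L_*=3+\varrho\max(s/3,1),\qquad \sigma=\lambda\min(s,1)-\varrho\max(s/3,1),$$

$$\gamma=\frac{1-\kappa}{L_*},\qquad\nu=\gamma\sigma,\qquad\rho=\frac{1-\lambda}{\sqrt3}\|\bar x\| .$$

Take $L\ge L_*$ as in Section 2.2. The *safeguarded run* is defined by

$$L_k=\begin{cases}L_*&\text{if } f(x_k)\le\frac1{k+1}\text{ and (2.2) holds for this choice},\\ L&\text{otherwise.}\end{cases} \tag{3.2}$$

We use Gaussian concentration in two standard forms [12]. Let $g$ be a standard Gaussian vector in $\mathbb R^N$, let $E$ be a closed set with $\mathbb P(g\in E)\ge\frac12$, and let $\varphi$ be $1$-Lipschitz. For $t\ge0$,

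$$\mathbb P\big(\operatorname{dist}(g,E)>t\big)\le e^{-t^2/2},\qquad \mathbb P\big(\varphi(g)>\mathbb E\varphi(g)+t\big)\le e^{-t^2/2}. \tag{3.3}$$

### 3.2 Gaussian measurements

**Theorem 3.1.** *There is $C(\varrho)$ such that, if $m\ge C(\varrho)\,n\log n$, the following hold with probability at least $1-m^{-2}$.*

*(i) For almost every $x_0$, there is $K$ such that the safeguarded run satisfies $x_{k+1}=F_\gamma(x_k)$ and*

$$\operatorname{dist}(x_k,\overline{\mathcal X})\le(1-\nu)^{k-K}\rho\qquad\text{for all }k\ge K. \tag{3.4}$$

*If $m\ge C(\varrho)\,n^2$, the same holds with the constant step-size $\gamma$ and no safeguard.*

*(ii) If $\varrho\le1-\lambda$, the iteration with constant step-size $\gamma$, started at the spectral initializer, satisfies (3.4) with $K=0$.*

**Remark 3.2.**

- The bound (3.4) implies the bound $\operatorname{dist}^2(x_k,\overline{\mathcal X})\le(1-\nu)^{k-K}\rho^2$ of [8, Theorem 3.2]. The failure probability $m^{-2}$ is below the term $4/n^2$ allowed there.
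- Claim (ii) contains [8, Theorem 3.2(ii)]. Indeed, the hypothesis made there implies $\varrho/2\le(1-\lambda)/\sqrt{21}$, hence $\varrho\le1-\lambda$.
- Theorem 3.2(i) of [8] asserts convergence from almost every $x_0$ with the constant step-size $\gamma$ as soon as $m\ge C(\varrho)n\log^3n$. If $m\le\gamma n^2/3$, the law of large numbers gives $\gamma\|a_1\|^4>2m$ with probability tending to one as $n\to\infty$. Proposition 2.3 therefore refutes that assertion, and shows that the order $n^2$ in (i) is sharp.

**Proof.** The constraint on $\varrho$ gives

$$2\varrho<s<\frac3{2\varrho},\qquad \varrho\le\sigma\le\min(s,1)-\varrho .$$

Here and in Appendix B, constants in $O(\cdot)$ depend only on $\varrho$. In particular $s$, $1/s$ and $\gamma/\nu=1/\sigma$ are $O(1)$. Put

$$T=5\sqrt{\log m},\qquad b=\sqrt n+T,\qquad\Delta=T^3b/m .$$

We first fix a small $\varepsilon=\varepsilon(\varrho)\le\frac1{10}$. We then take $C(\varrho)$ so large that $m\ge C(\varrho)n\log n$ implies

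$$C_\varepsilon\,b^2T^2/m\le\varepsilon^2, \tag{3.5}$$

where $C_\varepsilon\ge1$ is the constant of Lemma B.1.

A superscript $(r)$ marks an object computed after replacing $a_r$ and $y[r]$ by zero, and the superscript $(0)$ marks the original object. Thus $(x_k^{(r)})_k$ is the sequence in (ii) computed without row $r$. Ties between eigenvectors are broken by a fixed measurable rule. Since the mirror step is odd, we may assume $\langle x_0^{(r)},\bar x\rangle\ge0$.

We work on the intersection of three events.

- The event $\mathcal E_{\rm mat}$ is that, for all $x\in\mathbb R^n$,
$$-\varepsilon\|x\|^2I\preceq Y(x)-S(x)\preceq\Big(\varepsilon\|x\|^2+\frac{C_\varepsilon b^2}m|Ax|_\infty^2\Big)I. \tag{3.6}$$
By Lemma B.1, it fails with probability at most $m^{-50}$.

- The event $\mathcal E_{\rm norm}$ is that
$$\max_r\|a_r\|\le b,\quad |A\bar x|_\infty\le T\|\bar x\|,\quad\Big|\frac{\|A\bar x\|}{\|\bar x\|}-\sqrt m\Big|\le T,\quad\big|\|A\|_F-\sqrt{mn}\big|\le T .$$
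By (3.3) and $|\mathbb E\|g\|-\sqrt N|\le1$, it fails with probability at most $(4m+4)e^{-(T-1)^2/2}\le(4m+4)m^{-8}$.

- The event $\mathcal E_{\rm path}$ is that $|\langle a_r,x_k^{(r)}-\bar x\rangle|\le T$ for all $r\ge1$ and $k\ge0$ for which the polygonal path $\bar x,x_0^{(r)},\dots,x_k^{(r)}$ has length at most $1$. To bound its probability, condition on the rows other than $a_r$. Let $w_j$ be the edges of the longest initial portion of the path, possibly infinite, whose length is at most $1$. The function $a_r\mapsto\sum_j|\langle a_r,w_j\rangle|$ is $1$-Lipschitz and has mean at most $1$. By (3.3) and a union bound over $r$, the event fails with probability at most $m^{-7}$.

The total failure probability is below $m^{-2}$. Consider the convex neighbourhood of $\bar x$

$$\mathcal R=\big\{x:\ \|x-\bar x\|\le\sqrt\varepsilon,\ \ |Ax|_\infty\le(\|\bar x\|+2)T\big\}.$$

**(i)** By Lemma B.2, $f$ is coercive, and every critical point outside $\overline{\mathcal X}$ is a strict saddle at which $f>0$. By Theorem 2.1(i)–(ii), the run converges to a critical point. If this limit is a strict saddle, (3.2) forces $L_k=L$ eventually. By Theorem 2.1(iv), this happens only for a null set of initializers. By symmetry, we may therefore assume $x_k\to\bar x$.

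For large $k$, both $x_k$ and $F_\gamma(x_k)$ lie in $\mathcal R$. Lemma B.3 then shows that $x_k\to\bar x$ geometrically, so that $f(x_k)\le1/(k+1)$ eventually. It also shows that $L_*$ passes the test (2.2). Hence, for all large $k$,

$$x_{k+1}=F_\gamma(x_k),\qquad d(x_{k+1},\bar x)\le(1-\nu)\,d(x_k,\bar x).$$

Choosing $K$ so large that also $d(x_K,\bar x)\le\rho$ gives (3.4).

If $m\ge C(\varrho)n^2$ with $C(\varrho)$ large, then $C_\varepsilon b^4/m\le\varepsilon$. Since $|Ax|_\infty\le b\|x\|$, (3.6) gives

$$\nabla^2f(x)\preceq3Y(x)\preceq(3+6\varepsilon)\nabla^2\psi(x)\preceq L_*\nabla^2\psi(x).$$

We may then take $L=L_*$, and (3.2) becomes the constant step-size $\gamma$.

**(ii)** We show by induction on $k$ that $x_k^{(r)}\in\mathcal R$ for all $r\in\{0,\dots,m\}$. Assume this for all indices $j<k$. The implied constants below do not depend on $k$.

Each map $F_\gamma^{(r)}$ fixes $\bar x$, so Lemmas B.3 and B.4 give

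$$d(x_j^{(r)},\bar x)\le(1-\nu)^j\,O(\varepsilon)\qquad(j\le k). \tag{3.7}$$

Since $\nabla^2f^{(r)}=O(1)$ on $\mathcal R$, for $j<k$ we get

$$\|x_{j+1}^{(r)}-x_j^{(r)}\|\le\gamma\|\nabla f^{(r)}(x_j^{(r)})\|\le\gamma(1-\nu)^jO(\varepsilon).$$

The path $\bar x,x_0^{(r)},\dots,x_k^{(r)}$ therefore has length $(1+\gamma/\nu)O(\varepsilon)\le1$, and $\mathcal E_{\rm path}$ applies to it.

On $\mathcal R$, the $r$-th term of $\nabla f$ has norm $O(\Delta)$. By Lemma B.3,

$$d(x_{j+1},x_{j+1}^{(r)})\le(1-\nu)\,d(x_j,x_j^{(r)})+\gamma\,O(\Delta)\qquad(j<k).$$

Together with Lemma B.4, this yields $d(x_k,x_k^{(r)})=O(\Delta)$ for every $r$. Hence, for $r\ge1$ and $0\le i\le m$,

$$|\langle a_r,x_k^{(i)}\rangle|\le|\langle a_r,\bar x\rangle|+|\langle a_r,x_k^{(r)}-\bar x\rangle|+b\|x_k^{(i)}-x_k^{(r)}\|\le T\|\bar x\|+T+O(b\Delta).$$

By (3.5), $b\Delta\le\varepsilon^2T$. With (3.7), this shows that $x_k^{(i)}\in\mathcal R$ and closes the induction. Finally, $\rho\ge\varrho\sqrt{s/3}$, so (3.7) with $r=0$ gives (3.4) with $K=0$ when $\varepsilon$ is small. ∎

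## A Proofs for the Deterministic Case

### A.1 Proof of Theorem 2.1

**(i)** Let $\phi=\psi-\gamma_kf$. Since $\nabla\phi(x_k)=\nabla\psi(x_{k+1})$, for every $x$ we have

$$D_\psi(x,x_{k+1})+\gamma_k\big(f(x_{k+1})-f(x)\big)=D_\phi(x,x_k)-D_\phi(x_{k+1},x_k).$$

The test (2.2) gives $D_\phi(x_{k+1},x_k)\ge0$. We obtain the usual three-point inequality (cf. [3, 8])

$$D_\psi(x,x_{k+1})+\gamma_k\big(f(x_{k+1})-f(x)\big)\le D_\psi(x,x_k)-\gamma_kD_f(x,x_k). \tag{A.1}$$

At $x=x_k$ it reads $D_\psi(x_k,x_{k+1})\le\gamma_k(f(x_k)-f(x_{k+1}))$. Thus $f$ decreases strictly unless $x_{k+1}=x_k$.

**(ii) and (iii)(a)** We claim that

$$d(x,u)\,\|x-u\|\le5D_\psi(x,u)\qquad\text{for all }x,u. \tag{A.2}$$

Put $h=\|x-u\|$ and $w=\big|\|x\|^2-\|u\|^2\big|$. Since $h\le\|x\|+\|u\|$, we have $\|x\|h\le\|u\|h+w$. Moreover,

$$\nabla\psi(x)-\nabla\psi(u)=(1+\|u\|^2)(x-u)+(\|x\|^2-\|u\|^2)x .$$

Hence

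$$d(x,u)\,h\le(1+\|u\|^2)h^2+w\|u\|h+w^2\le2(1+\|u\|^2)h^2+\tfrac54w^2,$$

and (2.1) gives (A.2). As $d(x_k,x_{k+1})=\gamma_k\|\nabla f(x_k)\|$, the step-size cancels from the inequality in (i):

$$\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|\le5\big(f(x_k)-f(x_{k+1})\big).$$

Łojasiewicz's inequality [14] states that, for a real-analytic $f$ and any point $z$, there are $c,r_0>0$ and $\alpha\in(0,1)$ such that $|f(x)-f(z)|^{1-\alpha}\le c\|\nabla f(x)\|$ on $B(z,r_0)$. Suppose that $e_k:=f(x_k)-f(z)\ge0$ for all $k$. Whenever $x_k\in B(z,r_0)$, we get

$$\|x_{k+1}-x_k\|\le\frac{5c}\alpha\big(e_k^\alpha-e_{k+1}^\alpha\big). \tag{A.3}$$

For $e_k>0$, this follows from the concavity bound $e_k^\alpha-e_{k+1}^\alpha\ge\alpha e_k^{\alpha-1}(e_k-e_{k+1})$. For $e_k=0$, both sides vanish by (i).

Thus $V_k=\|x_k-z\|+\frac{5c}\alpha e_k^\alpha$ does not increase while $x_k\in B(z,r_0)$. If $V_K\le r_0$ for some $K$, the run stays in $B(z,V_K)$ from then on, and summing (A.3) shows that it has finite length. Its limit is critical, because $\gamma_k\|\nabla f(x_k)\|=d(x_k,x_{k+1})\to0$ and $\gamma_k\ge(1-\kappa)/L$.

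For (ii), let $z$ be a cluster point of the run. Then $e_k\downarrow0$ and $\liminf V_k=0$, so the above applies.

For (iii)(a), let $z=x^\star$, and choose $\delta$ so small that $V_0\le\min(r,r_0)$ for all $x_0\in B(z,\delta)$. The limit is a critical point in $B(z,r_0)$, so Łojasiewicz's inequality forces its value to be $f(z)=0$.

**(iii)(b)** Put $D_k=D_\psi(x^\star,x_k)$. If $x_k\in B(x^\star,\rho)$, then (A.1) gives

$$D_{k+1}+\gamma_kf(x_{k+1})\le(1-\sigma\gamma_k)D_k .$$

By induction, $\|x_k-x^\star\|^2\le2D_k\le2D_0\le\rho^2$ for all $k$. Consequently,

$$f(x_{k+1})=D_f(x_{k+1},x^\star)\ge\frac\sigma2\|x_{k+1}-x^\star\|^2\ge\frac\sigma\Theta D_{k+1},$$

and so $(1+\sigma\gamma_k/\Theta)D_{k+1}\le(1-\sigma\gamma_k)D_k$. We have $\sigma\le L_k\le L$, by (2.2) if $x_{k+1}\neq x_k$ and by our convention otherwise. Hence $0<1-\sigma\gamma_k\le1-\sigma(1-\kappa)/L$, and iterating proves the claim.

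**(iv)** Fix a step-size $\gamma$ and a strict saddle $z$, and put $H=\nabla^2\psi(z)$. The derivative

$$M=DF_\gamma(z)=I-\gamma H^{-1}\nabla^2f(z)$$

is self-adjoint for the inner product $\langle\cdot,H\cdot\rangle$, whose norm we denote by $\|\cdot\|_H$. It has an eigenvalue larger than $1$, because $\langle v,HMv\rangle>\langle v,Hv\rangle$ in any direction $v$ of negative curvature.

Let $P\ne0$ be the spectral projector of $M$ onto the eigenvalues of modulus larger than $1$, and let $Q=I-P$. Choose $\tau>0$ so that these moduli are at least $1+4\tau$. Choose a ball $B_z$ around $z$ on which $F_\gamma-M$ is $\tau$-Lipschitz for $\|\cdot\|_H$. For $x,x'\in B_z$, put $h=x-x'$ and $h^+=F_\gamma(x)-F_\gamma(x')$. Then

$$\|Ph^+\|_H-\|Qh^+\|_H\ge(1+4\tau)\|Ph\|_H-\|Qh\|_H-2\tau\|h\|_H\ge(1+2\tau)\big(\|Ph\|_H-\|Qh\|_H\big). \tag{A.4}$$

Let $W_z$ be the closed set of points whose whole $F_\gamma$-orbit stays in $B_z$. By (A.4), any two of its points satisfy $\|Ph\|_H\le\|Qh\|_H$, since otherwise their orbits would separate exponentially. So $W_z$ meets each translate of the range of $P$ in at most one point. By Fubini's theorem, $W_z$ is null.

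Next, preimages of null sets under any $F_\gamma$ are null. Indeed, the polynomial $\det(\nabla^2\psi-\gamma\nabla^2f)$ is positive at $0$, because $\nabla^2f(0)\preceq0$. Its zero set is therefore null, and $F_\gamma$ is a local diffeomorphism off that set.

For each allowed $\gamma$, the interiors of countably many balls $B_z$ cover all strict saddles. A run with eventually constant steps that converges to a strict saddle enters one of the corresponding sets $W_z$. Its initializer lies in the preimage of that set under a finite composition of allowed mirror steps. These preimages form a countable family of null sets. ∎

### A.2 Proof of Proposition 2.3

The formulas (3.1) hold for any real $a_r$. Far from the origin, the iteration is close to a power method for the convex form $|Ax|_4^4$. We adapt the monotonicity argument for such methods [11].

Let $\theta(x)=|Ax|_4/\|x\|$. Since $\theta(a_1)^4\ge\|a_1\|^4/m>2/\gamma$, we can choose $0<\theta_0<\theta(a_1)$ and $\beta>1$ with $\gamma\theta_0^4-1=\beta^4$. Write

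$$\nabla\psi(F_\gamma(x))=-h(x)+(I+\gamma\bar Y)x,\qquad h(x)=\gamma Y(x)x-\|x\|^2x .$$

Let $\|x\|=1$ and $\theta(x)\ge\theta_0$, and put $h=h(x)$. Then $\|h\|\ge\langle h,x\rangle=\gamma\theta(x)^4-1\ge\beta^4$. With $\hat h=h/\|h\|$,

$$\gamma\langle Y(x)x,\hat h-x\rangle=\langle h+x,\hat h-x\rangle=(\|h\|-1)(1-\langle\hat h,x\rangle)\ge0 .$$

Hölder's inequality now gives $\theta(x)^4\le\langle Y(x)x,\hat h\rangle\le\theta(x)^3\theta(h)$. By homogeneity, every $x\ne0$ with $\theta(x)\ge\theta_0$ satisfies

$$\|h(x)\|\ge\beta^4\|x\|^3,\qquad\theta(h(x))\ge\theta(x).$$

The linear term $(I+\gamma\bar Y)x$ is smaller than $h(x)$ by a factor of order $\|x\|^{-2}$. The function $\theta$ is even and Lipschitz on the unit sphere. The map $\nabla\psi$ preserves directions and sends norm $t$ to $t+t^3$. Hence there are $R,c>0$ such that $\|x\|>R$ and $\theta(x)\ge\theta_0$ imply

$$\|F_\gamma(x)\|\ge\beta\|x\|,\qquad\theta(F_\gamma(x))\ge\theta(x)-c\|x\|^{-2}.$$

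The open set

$$\Big\{x:\ \|x\|>R,\ \ \theta(x)>\theta_0+\frac c{1-\beta^{-2}}\|x\|^{-2}\Big\}$$

is therefore mapped into itself, and every orbit in it diverges. It contains all large multiples of $a_1$. ∎

## B Proofs for Random Measurements

We use the notation introduced in the proof of Theorem 3.1. Lemmas B.2–B.4 are stated on the three events defined there, with $\varepsilon=\varepsilon(\varrho)$ small enough.

### B.1 Deviation of the Hessian

**Lemma B.1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon\ge1$ such that, under (3.5), the bounds (3.6) hold for all $x$ with probability at least $1-m^{-50}$.*

**Proof.** For unit vectors $x,v$, we have $\langle v,Y(x)v\rangle=|(Ax)(Av)|_2^2$ and $\langle v,S(x)v\rangle=\mu(x,v)^2$, where $\mu(x,v)=(1+2\langle x,v\rangle^2)^{1/2}$. In this proof, the constants in $O(\cdot)$ are absolute.

Let $\tau\le\frac12$ be a small absolute multiple of $\varepsilon$, and let $\mathcal N$ be a $\tau$-net of the unit sphere with at most $(3/\tau)^n$ points. Put $\eta=2b\sqrt{\log(3/\tau)/m}$. If $C_\varepsilon$ is large, (3.5) ensures that $\eta T\le\tau$ and that $m$ is large in terms of $\tau$. Define the convex sets

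$$\mathcal K=\{p\in\mathbb R^m:\ |p|_4\le2,\ |p|_\infty\le T\},\qquad\mathcal B=\{q\in\mathbb R^m:\ |q|_2\le\eta\}.$$

Call a matrix $G$ *typical* for $(x',v')\in\mathcal N^2$ if

$$Gx',\,Gv'\in\mathcal K\qquad\text{and}\qquad\big||(Gx')(Gv')|_2-\mu(x',v')\big|\le\tau .$$

For a fixed pair, $A$ is typical with probability at least $\frac12$. Indeed, each of the two $|\cdot|_4$ conditions fails with probability at most $3/16$, by Markov's inequality. The remaining conditions fail with probability $O(1/(m\tau^2))$, by the Gaussian tail bound and Chebyshev's inequality.

By (3.3) and a union bound, outside an event of probability

$$(3/\tau)^{2n}e^{-m\eta^2/2}\le e^{-2T^2}=m^{-50},$$

every pair in $\mathcal N^2$ has a typical $G$ with $\|A-G\|_F\le\eta\sqrt m$. In particular, $A\mathcal N\subset\mathcal K+\mathcal B$. The convex hull of $\mathcal N$ contains $B(0,\frac12)$, so $Ah\in2\tau(\mathcal K+\mathcal B)$ whenever $\|h\|\le\tau$.

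Given unit vectors $x,v$, choose $x',v'\in\mathcal N$ within distance $\tau$ of them, and the corresponding $G$. From $Ax=Gx'+(A-G)x'+A(x-x')$, and the same identity for $v$, we obtain

$$Ax=p+q,\qquad Av=p'+q',$$

where $p-Gx'$ and $p'-Gv'$ lie in $2\tau\mathcal K$, and $q,q'\in2\mathcal B$. Then $p,p'\in2\mathcal K$. Hölder's inequality gives $|pp'-(Gx')(Gv')|_2\le24\tau$, so $|pp'|_2=\mu(x,v)+O(\tau)$.

For any $u\in p+2\mathcal B$, the identity $u\,(Av)-pp'=uq'+(u-p)p'$ and the bound $\eta T\le\tau$ yield

$$\big||u\,(Av)|_2-\mu(x,v)\big|\le O(\tau)+2\eta|u|_\infty .$$

We apply this twice.

- Take $u=Ax$ and square. This gives $\langle v,Y(x)v\rangle\le\mu(x,v)^2+O(\tau)+8\tau^{-1}\eta^2|Ax|_\infty^2$.
- Take $u$ to be $Ax$ clipped entrywise to $[-2T,2T]$. Then $|u-p|\le|q|$ and $|u|\le|Ax|$ entrywise, which gives $\langle v,Y(x)v\rangle\ge\mu(x,v)^2-O(\tau)$.

By homogeneity, these are the two bounds in (3.6). ∎

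### B.2 Coercivity and critical points

**Lemma B.2.** *For every $x$ we have $4f(x)\ge(1-\varepsilon)\|x-\bar x\|^2\|x+\bar x\|^2$. Every critical point outside $\overline{\mathcal X}$ is a strict saddle.*

**Proof.** By (3.5), (3.6) and $\mathcal E_{\rm norm}$, we have $\|\bar Y\|\le(3+2\varepsilon)s$, and $Y(u)\succeq(1-\varepsilon)S(u)$ for all $u$. Put $t=s-\|x\|^2$. Then

$$4f(x)=\langle\bar x-x,\,Y(\bar x+x)(\bar x-x)\rangle\ge(1-\varepsilon)\big(\|\bar x-x\|^2\|\bar x+x\|^2+2t^2\big),$$

which gives the first claim. Let $v$ be the component of $\bar x$ orthogonal to $x$, with $v=\bar x$ if $x=0$. The last bracket equals

$$3t^2+4(s-t)\|v\|^2\ \ge\ 4s\|v\|^2-\tfrac43\|v\|^4\ \ge\ \tfrac83s\|v\|^2 .$$

Since $\varepsilon\le\frac1{10}$, it follows that $2\langle v,\bar Yv\rangle\le\frac{3(3+2\varepsilon)}{1-\varepsilon}f(x)\le11f(x)$.

Now let $x$ be critical, and put $M=\bar Y-Y(x)$. Then $Mx=0$, so

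$$\langle v,Mv\rangle=\langle\bar x,M\bar x\rangle-\langle x,Mx\rangle=4f(x).$$

As $\nabla^2f(x)=2\bar Y-3M$, we conclude that $\langle v,\nabla^2f(x)v\rangle\le11f(x)-12f(x)$. This is negative unless $x\in\overline{\mathcal X}$. ∎

### B.3 Local contraction

**Lemma B.3.** *Let $r\in\{0,\dots,m\}$. On $\mathcal R$ we have $\nabla^2f^{(r)}=O(1)$ and $\nabla^2f^{(r)}\preceq3\nabla^2\psi$. Moreover, for $0<t\le\frac12$ and $x,u\in\mathcal R$,*

$$d\big(F_t^{(r)}(x),F_t^{(r)}(u)\big)\le(1-t\sigma)\,d(x,u).$$

**Proof.** For $x\in\mathcal R$, (3.5) and (3.6) give $Y(x)=S(x)+O(\varepsilon)$. Removing one row changes $Y(x)$ by $O(T^2b^2/m)$, so

$$Y^{(r)}(x)=S(x)+O(\varepsilon)\qquad(x\in\mathcal R). \tag{B.1}$$

Hence $\nabla^2f^{(r)}=2\bar S+O(\sqrt\varepsilon)$ and $\nabla^2\psi=I+\bar S+O(\sqrt\varepsilon)$ on $\mathcal R$. This proves the first two claims.

Let $J$ and $H\succeq I$ be the respective averages of these two Hessians over $[u,x]$. Then

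$$\nabla\psi(F_t^{(r)}(x))-\nabla\psi(F_t^{(r)}(u))=(I-tJH^{-1})\big(\nabla\psi(x)-\nabla\psi(u)\big).$$

Up to $O(\sqrt\varepsilon)$, the matrix $JH^{-1}$ equals the symmetric matrix $2\bar S(I+\bar S)^{-1}$. The eigenvalues of the latter are $\frac{2s}{1+s}$ and $\frac{6s}{1+3s}$, and both lie in $[\min(s,1),2]$. Since $\sigma\le\min(s,1)-\varrho$,

$$\|I-tJH^{-1}\|\le1-t\min(s,1)+t\,O(\sqrt\varepsilon)\le1-t\sigma .\qquad∎$$

### B.4 Spectral initialization

**Lemma B.4.** *For every $r\in\{0,\dots,m\}$, we have $d(x_0^{(r)},\bar x)=O(\varepsilon)$ and $d(x_0^{(r)},x_0^{(0)})=O(\Delta)$.*

**Proof.** Since $\nabla\psi$ is Lipschitz on bounded sets, it suffices to bound Euclidean distances. We treat lengths and directions separately.

The squared length $\|x_0^{(0)}\|^2$ is the quotient of $\|A\bar x\|^2/m=s+O(\varepsilon)$ by $\|A\|_F^2/(mn)=1+O(\varepsilon)$. Removing a row changes each of these by $O(T^2/m)$, and $T^2/m\le\min(\varepsilon,\Delta)$. Thus

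$$\|x_0^{(r)}\|=\|\bar x\|+O(\varepsilon),\qquad\|x_0^{(r)}\|=\|x_0^{(0)}\|+O(\Delta).$$

Let $v_r=x_0^{(r)}/\|x_0^{(r)}\|$. By (B.1), $\bar Y^{(r)}=\bar S+O(\varepsilon)$. Its top eigenvalue is therefore $\xi_r=3s+O(\varepsilon)$, and its other eigenvalues are $s+O(\varepsilon)$. Let $\xi\ge5s/2$, and let $w$ be a unit vector with $\langle w,v_r\rangle\ge0$. Expanding $w$ in an eigenbasis gives the residual bound of Davis and Kahan [6],

$$\|w-v_r\|\le\frac{\sqrt2}s\,\|\bar Y^{(r)}w-\xi w\|. \tag{B.2}$$

Taking $w=\bar x/\|\bar x\|$ and $\xi=3s$ shows that $v_r=\bar x/\|\bar x\|+O(\varepsilon)$. This proves the first claim.

For $r\ge1$, the first claim and $\mathcal E_{\rm path}$ give $\langle a_r,v_r\rangle=O(T)$. Consequently,

$$\bar Yv_r-\xi_rv_r=\frac1m\,y[r]\,\langle a_r,v_r\rangle\,a_r=O(\Delta).$$

Applying (B.2) to $\bar Y^{(0)}=\bar Y$, with $w=v_r$ and $\xi=\xi_r$, gives $\|v_r-v_0\|=O(\Delta)$. This proves the second claim. ∎
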